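\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[Strong vector equilibria under finite metric increase]
{Strong vector equilibria under finite metric increase: existence and a sharp threshold for error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}


\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\Usfer}{{\mathbb S}}
\newcommand{\nullv}{\mathbf{0}}
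\newcommand{\cone}{{\rm cone}\,}
\newcommand{\spr}{{\rm sp}}
\newcommand{\lab}{{\rm lab}}
\newcommand{\SVE}{({\tt SVE})}
\newcommand{\Solv}{{\mathcal S}{\mathcal E}}
\newcommand{\sfin}{\sigma_{\rm fin}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}

\begin{document}

\begin{abstract}
The metric $C$-increase property yields solutions and error bounds for strong vector equilibrium problems. It requires one displacement of the first variable to improve the bifunction for all values of the second variable at once. This paper determines what remains true when the property is checked, at a fixed rate, on finitely many values at a time. No compactness, concavity, weak continuity or Lipschitz continuity is assumed: the sections of the bifunction only share a modulus of continuity $\omega$.

Solvability is guaranteed for every $\omega$ if and only if the underlying Banach space has an equivalent norm with Rolewicz's property $(\beta)$. Error bounds depend on $\omega$. In an infinite-dimensional Hilbert space they are guaranteed, with no loss in the constant, if and only if $\int_0^1 t\,\omega(t)^{-2}\,dt=+\infty$. The exact thresholds for $\ell^p$ and $L^q$ are also found.
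\end{abstract}

\maketitle


\section{Introduction}

Let $\X$ and $\Y$ be real Banach spaces, let $K\subseteq\X$ be nonempty and closed, and let $C\subseteq\Y$ be a closed convex cone with $\{\nullv\}\ne C\ne\Y$. A bifunction $f:\X\times\X\longrightarrow\Y$ defines the strong vector equilibrium problem
$$
 \hbox{find $\bar x\in K$ such that } f(\bar x,z)\in C,\quad\forall z\in K. \leqno\SVE
$$
Its solution set $\Solv$ consists of the zeros in $K$ of the merit function
$$
 \nu(x)=\sup_{z\in K}\dist{f(x,z)}{C}.
$$

The classical existence theory, based on the Knaster--Kuratowski--Mazurkiewicz theorem, handles finitely many points $z$ at a time and concludes by compactness (see, for instance, \cite{BiHaSc97}). In \cite{Uder22} Uderzo took a variational route, which needs no compactness and also gives an error bound
\begin{equation}\label{in:erbo}
 \dist{x}{\Solv}\le\frac{\nu(x)}{\sigma},\quad\forall x\in K.
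\end{equation}
One of his main hypotheses is metric $C$-increase, a notion coming from \cite{Uder19}. It says that from every point of $K\setminus\Solv$ a short step pushes $f(\cdot,z)$ towards the interior of $C$ at rate $\sigma$, and that \emph{the same step works for all} $z\in K$. Its differential form \cite[Corollary 3.8]{Uder22} accordingly asks $f(\cdot,z)$ to be differentiable uniformly in $z$. Uniform differentiability plays a similar role in nonconvex infinite programming \cite{MorNgh13}.

The present paper asks whether the advantages of the two approaches can be combined. Is it enough to check metric $C$-increase, at a fixed rate, on finitely many points $z$ at a time? The sets $\{x\in K:\ f(x,z)\in C\}$ need not be weakly closed, so weak compactness does not settle this even in a Hilbert space. Indeed, without further assumptions the answer is negative for smooth data (Example \ref{ex:nosol}). Suppose then that the mappings $f(\cdot,z)$ share a modulus of continuity $\omega$ on $K$. Existence and error bounds turn out to obey different rules.

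\begin{itemize}
\item \emph{Existence depends on the space.} The finite test guarantees a solution for every $\omega$ exactly when $\X$ has an equivalent norm with Rolewicz's property $(\beta)$. In any other space it fails for each $\omega$ with $\omega(t)/t\to+\infty$ as $t\to0^+$ (Theorems \ref{thm:exist} and \ref{thm:beta}).

\item \emph{The error bound depends on the modulus.} In $\ell^p$, $1<p<\infty$, the finite test guarantees \eqref{in:erbo} exactly when
\begin{equation}\label{eq:Op}
 \int_0^1\left(\frac{t}{\omega(t)}\right)^p\frac{dt}{t}=+\infty .
\end{equation}
In that case it implies the full metric $C$-increase property with the same exact bound. The criterion is the same in infinite-dimensional Hilbert spaces, with $p=2$, and in $L^q[0,1]$, $1<q<\infty$, with $p=\max\{q,2\}$ (Theorems \ref{thm:erbo} and \ref{thm:sharp}).
\end{itemize}

Thus in a Hilbert space a modulus behaving near $0$ like $t\log^a(1/t)$ suffices for the error bound if and only if $a\le1/2$. A H\"older modulus suffices for existence, but not for the error bound.

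The proofs draw on the metric geometry of trees. The telescoping estimate in Proposition \ref{pro:key} is the mechanism behind Markov convexity \cite{LeNaPe09,MenNao13} and the umbel convexity of Baudier and Gartland \cite{BauGar24}. Large-scale counterparts of the integral in \eqref{eq:Op} govern the compression of trees in the work of Tessera \cite{Tess08} and in \cite{BauGar24}. The necessity of property $(\beta)$ builds on an embedding theorem of Baudier, Kalton and Lancien \cite{BaKaLa10}. Those works do not treat solvability or error bounds, and the question above does not seem to have been studied.

Section \ref{Sect:2} introduces the finite form of metric increase and the geometric tools. Section \ref{Sect:3} opens with the basic estimate. Its three subsections give the sufficient conditions, the sharpness of \eqref{eq:Op} and the necessity of property $(\beta)$. Section \ref{Sect:4} comments on the scope of the results.

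The notation follows \cite{Uder22}. The closed unit ball and the unit sphere are $\Uball$ and $\Usfer$, with a star in a dual space. The symbol $\ball{A}{r}$ denotes the set of points at distance at most $r$ from a point or set $A$, and $\dist{x}{\varnothing}=+\infty$. The conical hull of $A$ is $\cone A$, and $C^\ominus=\{y^*\in\Y^*:\ \langle y^*,y\rangle\le0,\ \forall y\in C\}$. Finally, $\N=\{1,2,\dots\}$.


\section{Preliminary tools of analysis}\label{Sect:2}

The following definition is \cite[Definition 2.9]{Uder22} on the set $K\setminus\Solv$, with the second variable restricted to a subset of $K$.

\begin{definition}\label{def:incr}
Let $\varnothing\ne Z\subseteq K$. Denote by $\sigma_Z\in[0,+\infty]$ the supremum of all $\sigma\ge0$ with the following property: for every $x\in K\setminus\Solv$ and every sufficiently small $r>0$ there is $x'\in\ball{x}{r}\cap(K\setminus\Solv)$ such that
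\begin{equation}\label{in:incr}
 \ball{f(x',z)}{(1+\sigma)r}\subseteq\ball{f(x,z)+C}{r},\quad\forall z\in Z.
\end{equation}
The bifunction $f$ is called \emph{finitely $C$-increasing} if
$$
 \sfin=\inf\{\sigma_Z:\ Z\subseteq K\hbox{ finite and nonempty}\}>0.
$$
\end{definition}

Clearly $\sigma_K\le\sfin$. The increase hypothesis of \cite[Corollary 3.4]{Uder22} is $\sigma_K>0$, and $1+\sigma_K$ is the exact bound of metric $C$-increase used there.

Inclusion \eqref{in:incr} can be written as an inequality. Set
$$
 \Delta(y)=\sup\{\langle y^*,y\rangle:\ y^*\in C^\ominus\cap\Usfer^*\},\qquad
 D_Z(x,x')=\sup_{z\in Z}\Delta\bigl(f(x',z)-f(x,z)\bigr).
$$
The function $\Delta$ is sublinear and $1$-Lipschitz, and $\dist{y}{C}=\max\{\Delta(y),0\}$ by separation. Its supremum over $\ball{y}{r}$ is $\Delta(y)+r$. Hence $y+\sigma\Uball\subseteq C$ means $\Delta(y)\le-\sigma$, and \eqref{in:incr} means
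$$
 D_Z(x,x')\le-\sigma r.
$$
Sublinearity gives $D_Z(x,x'')\le D_Z(x,x')+D_Z(x',x'')$ and
\begin{equation}\label{in:nuD}
 0<\nu(x')\le\nu(x)+D_K(x,x'),\quad\forall x\in K,\ \forall x'\in K\setminus\Solv.
\end{equation}

\begin{lemma}\label{lem:steps}
Let $f(\cdot,z)$ be continuous on $K$ for each $z\in K$, let $\varnothing\ne Z\subseteq K$ and let $\sigma\in(0,+\infty)$. Each of the following assertions implies the next:
\begin{itemize}
\item[(a)] $\sigma<\sigma_Z$;
\item[(b)] every $x\in K\setminus\Solv$ is a limit of points $x'\in K\setminus\{x\}$ with $D_Z(x,x')\le-\sigma\|x'-x\|$;
\item[(c)] if $x\in K$ and $0<r<\dist{x}{\Solv}$, there is $x'\in K\cap\ball{x}{r}$ with $D_Z(x,x')\le-\sigma r$;
\item[(d)] $\sigma\le\sigma_Z$.
\end{itemize}
Moreover, \eqref{in:erbo} holds whenever $\sigma\le\sigma_K$.
\end{lemma}

\begin{proof}
Since $D_Z(x,x)=0$, (a) implies (b). Since $\Solv$ is closed, (c) implies (d).

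Assume (b), and suppose that (c) fails for $x$ and $r$. The lower semicontinuous function $\varphi=D_Z(x,\cdot)+\sigma r$ is then positive on the complete set $K\cap\ball{x}{r}$, and $\varphi(x)=\sigma r$. Ekeland's principle \cite{Ekel74} gives a point $y$ of this set such that $\varphi(y)+\sigma\|y-x\|\le\sigma r$ and
$$
 \varphi(y')>\varphi(y)-\sigma\|y'-y\|,\quad\forall y'\in K\cap\ball{x}{r},\ y'\ne y.
$$
Thus $\|y-x\|<r$ and $y\notin\Solv$. As $\varphi(y')\le\varphi(y)+D_Z(y,y')$, this contradicts (b) at $y$.

Finally, if $\sigma<\sigma_K$, then (c) and \eqref{in:nuD} give $\sigma r\le\nu(x)$ for all $r<\dist{x}{\Solv}$. This is \eqref{in:erbo}. The case $\sigma=\sigma_K$ follows by a limit.
\end{proof}

A \emph{modulus} will mean a continuous concave function $\omega:[0,+\infty)\longrightarrow[0,+\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. Such a function is an increasing subadditive bijection, and $\omega(t)/t$ is nonincreasing. The bifunction $f$ is \emph{$\omega$-equicontinuous} on $A\subseteq K$ if, for some $L\ge1$,
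\begin{equation}\label{in:equi}
 \|f(x,z)-f(x',z)\|\le L\,\omega(\|x-x'\|),\quad\forall x,x'\in A,\ \forall z\in K.
\end{equation}
Examples of moduli are $t^\theta+t$ with $0<\theta<1$, which never satisfies \eqref{eq:Op}, and $t\log^a(e+1/t)$ with $0\le a\le1$, which satisfies it exactly when $a\le1/p$.

A norm has \emph{property $(\beta)$} if for every $t>0$ there is $\delta>0$ such that, whenever $a\in\Uball$ and $(b_n)_n$ is a sequence in $\Uball$ with mutual distances at least $t$, one has $\|a+b_n\|\le2(1-\delta)$ for some $n$ (see \cite{Role87,DiKuLaRa17}). Uniformly convex norms have this property, and in finite dimension it holds vacuously. Let $\T$ be the tree of all finite strings of positive integers, with root $\varnothing$ and graph distance $d_\T$. The next proposition records two known results.

\begin{proposition}\label{pro:known}
{\rm (i)} If $\X$ has an equivalent norm with property $(\beta)$, there are $p\in(1,\infty)$, $c_0>0$ and an equivalent norm $|\cdot|$ such that, for every $a\in\X$ and every bounded sequence $(b_n)_n$,
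$$
 \inf_n\left|\frac{a+b_n}{2}\right|^p+c_0\inf_{n\ne n'}|b_n-b_{n'}|^p\le\frac12|a|^p+\frac12\sup_n|b_n|^p .
$$

{\rm (ii)} If $\X$ is reflexive and has no equivalent norm with property $(\beta)$, there are $\kappa\in(0,1]$ and $J:\T\longrightarrow\X$ such that $J(\varnothing)=\nullv$ and
\begin{equation}\label{in:J}
 \kappa\,d_\T(v,v')\le\|J(v)-J(v')\|\le d_\T(v,v'),\quad\forall v,v'\in\T.
\end{equation}
\end{proposition}

Assertion (i) combines the power type renorming of \cite[Section 4]{DiKuLaRa17} with the $p$-umbel inequality of \cite[Section 2]{BauGar24}. Assertion (ii) combines \cite[Theorem 1.2]{BaKaLa10} with \cite[Theorem 4.2]{DiKuLaRa17}.

Since $K$ may be uncountable, an ultrafilter form of (i) is needed. The \emph{spread} of a bounded family $b=(b_i)_{i\in I}$ in $\X$ along an ultrafilter $\U$ on $I$ is
$$
 \spr(b)=\lim_{i,\U}\lim_{i',\U}\|b_i-b_{i'}\|.
$$

\begin{definition}
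The space $\X$ \emph{admits the umbel exponent} $p\in(1,\infty)$ if there are $c>0$ and an equivalent norm $|\cdot|\le\|\cdot\|$ such that
\begin{equation}\label{in:umbel}
 \lim_{i,\U}\left|\frac{a+b_i}{2}\right|^p+c\,\spr(b)^p\le\frac12|a|^p+\frac12\lim_{i,\U}|b_i|^p
\end{equation}
for every $a\in\X$, every bounded family $b$ and every ultrafilter $\U$ on its index set.
\end{definition}

\begin{lemma}\label{lem:umbel}
Let $1<p,q<\infty$. Hilbert spaces admit the umbel exponent $2$, the space $L^q[0,1]$ admits $\max\{q,2\}$, and $\ell^p$ admits $p$. Every space with an equivalent norm having property $(\beta)$ admits some umbel exponent.
\end{lemma}

\begin{proof}
In the first two cases, with $p$ the stated exponent, there is $c_0>0$ such that
$$
 \|(a+b)/2\|^p+c_0\|a-b\|^p\le(\|a\|^p+\|b\|^p)/2
$$
for all vectors $a,b$ (see \cite{BaCaLi94}). It remains to note that $\spr(b)\le2\lim_{i,\U}\|b_i-a\|$.

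In $\ell^p$, let $w$ be the coordinatewise limit of $b$ and let $\rho=\lim_{i,\U}\|b_i-w\|$. The identity $\lim_{i,\U}\|v+b_i-w\|^p=\|v\|^p+\rho^p$ holds for finitely supported $v$, hence for all $v$. Using it with $v=w$ and $v=a+w$ gives
$$
 \frac12\|a\|^p+\frac12\lim_{i,\U}\|b_i\|^p-\lim_{i,\U}\left\|\frac{a+b_i}{2}\right\|^p\ge\left(\frac12-\frac1{2^p}\right)\rho^p,
$$
and $\spr(b)\le2\rho$.

For the last assertion take the norm of Proposition \ref{pro:known}(i), scaled so that $|\cdot|\le\|\cdot\|$. If $\spr(b)=0$, then \eqref{in:umbel} follows from convexity. Otherwise fix $\epsilon>0$. Consider the indices $i$ for which $\lim_{i',\U}\|b_i-b_{i'}\|>\spr(b)/2$ and both $|b_i|^p$ and $|a+b_i|^p$ are within $\epsilon$ of their limits. They form a member of $\U$. One can therefore choose among them, inductively, a sequence with $\|b_{i_n}-b_{i_{n'}}\|>\spr(b)/2$ for $n\ne n'$. Apply Proposition \ref{pro:known}(i) to it and let $\epsilon\to0^+$.
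\end{proof}


\section{Enhanced solution existence under finite $C$-increase}\label{Sect:3}

Steps adapted to different finite sets may point in unrelated directions, so their concatenations form a tree. The next proposition finds a scale at which the branches of this tree stay close together on average. At that scale a branch inherits, by equicontinuity, the progress made by the others.

\begin{proposition}\label{pro:key}
Let $\X$ satisfy \eqref{in:umbel}, and let $f(\cdot,z)$ be continuous on $K$ for each $z\in K$. Let $0<\sigma<\sfin$, $x\in K$ and $0<r<\dist{x}{\Solv}$. Assume that \eqref{in:equi} holds on $K\cap\ball{x}{r}$ with $L=1$. Put $s_k=2^{-k}r$. If $\eta>0$ and the integers $1\le l\le m$ satisfy
\begin{equation}\label{in:scales}
 \sum_{k=l}^m\left(\frac{\omega^{-1}(\eta s_k)}{s_k}\right)^p>\frac1c,
\end{equation}
then
$$
 \inf_{x'\in K\cap\ball{x}{r}}D_K(x,x')\le-(\sigma-\eta)r+6\,\omega(s_l).
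$$
\end{proposition}

\begin{proof}
Let $\mathcal F$ be the family of nonempty finite subsets of $K$. Fix an ultrafilter $\U$ on $\mathcal F$ containing $\{Z\in\mathcal F:\ z\in Z\}$ for every $z\in K$. Put $N=2^m$ and $\tau=r/N$. Starting from $x_0=x$, use Lemma \ref{lem:steps}(c) to choose, for $1\le t\le N$ and $Z_1,\dots,Z_t\in\mathcal F$, points $x_t=x_t(Z_1,\dots,Z_t)\in K$ with
$$
 \|x_t-x_{t-1}\|\le\tau,\qquad D_{Z_t}(x_{t-1},x_t)\le-\sigma\tau .
$$
This is possible because $\dist{x_{t-1}}{\Solv}>r-(t-1)\tau\ge\tau$.

For integers $0\le s<t\le N$, the iterated limit $\lim_{Z_{s+1},\U}\cdots\lim_{Z_t,\U}$ is the limit along an ultrafilter on $\mathcal F^{t-s}$. Let $\rho_{s,t}(Z_1,\dots,Z_s)$ be the spread of $x_t$ along it. Write $E=\lim_{Z_1,\U}\cdots\lim_{Z_N,\U}$. On bounded real functions, $E$ is linear and monotone and commutes with continuous functions. Define the numbers
$$
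 \rho(s,t)=E\rho_{s,t},\qquad d(s,t)=E\,D_K(x_s,x_t),\qquad
 n(s,t)=E\left|\frac{x_t-x_s}{(t-s)\tau}\right|^p .
$$
Then $\rho(s,t)\le2(t-s)\tau$ and $0\le n(s,t)\le1$, and $d$ is subadditive over adjacent intervals.

\emph{Step 1: the spread controls the loss.} Fix $Z_1,\dots,Z_t$ and $z\in K$, and put $x_t'=x_t(Z_1,\dots,Z_s,Z'_{s+1},\dots,Z'_t)$. If $z$ belongs to all the primed sets, then $\Delta(f(x'_t,z)-f(x_s,z))\le-\sigma(t-s)\tau$. Consequently
$$
 \Delta\bigl(f(x_t,z)-f(x_s,z)\bigr)\le-\sigma(t-s)\tau+\omega(\|x_t-x'_t\|).
$$
By the choice of $\U$, one may take the iterated limit in the primed sets. The resulting bound does not depend on $z$. Taking the supremum over $z$ and then applying $E$ gives
\begin{equation}\label{in:loss}
 d(s,t)\le-\sigma(t-s)\tau+\omega(\rho(s,t)).
\end{equation}

\emph{Step 2: choice of a scale.} Let $1\le h\le t\le N-h$. With $Z_1,\dots,Z_t$ fixed, apply \eqref{in:umbel} to the vector $a=(x_t-x_{t-h})/(h\tau)$ and the family $b=(x_{t+h}-x_t)/(h\tau)$. After applying $E$ one has
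$$
 c\left(\frac{\rho(t,t+h)}{h\tau}\right)^p\le\frac{n(t-h,t)+n(t,t+h)}{2}-n(t-h,t+h).
$$
Define $\epsilon_h\ge0$ and $A_h\in[0,1]$ by
$$
 \epsilon_h^p=\frac1N\sum_{t=h}^{N-h}\left(\frac{\rho(t,t+h)}{h\tau}\right)^p,\qquad
 A_h=\frac1N\sum_{t=0}^{N-h}n(t,t+h).
$$
Summation over $t$ gives $c\,\epsilon_h^p\le A_h-A_{2h}$. Hence the sum of $\epsilon_h^p$ over $h=1,2,4,\dots,N/2$ is at most $1/c$. By \eqref{in:scales} there is $k\in\{l,\dots,m\}$ such that $h=2^{m-k}$ satisfies
$$
 h\tau=s_k,\qquad \omega(\epsilon_hs_k)\le\eta s_k .
$$

\emph{Step 3: summation at that scale.} There are $h$ residue classes modulo $h$. Thus, for some integer $t_0\in[h,2h)$, the set $I=\{t_0,t_0+h,\dots\}\cap[h,N-h]$ satisfies
$$
 \sum_{t\in I}\rho(t,t+h)^p\le\frac Nh(\epsilon_hs_k)^p .
$$
The set $I$ has at most $N/h$ elements, and $u\mapsto\omega(u^{1/p})$ is concave, increasing and zero at $0$. Jensen's inequality, with zero terms added if necessary, yields
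$$
 \sum_{t\in I}\omega(\rho(t,t+h))\le\frac Nh\,\omega(\epsilon_hs_k)\le\eta r .
$$
The intervals $[t,t+h]$, $t\in I$, subdivide $[0,N]$ together with $[0,t_0]$ and at most one final interval of length less than $h$. On these two extra intervals the last term of \eqref{in:loss} is at most $4\omega(s_k)$ and $2\omega(s_k)$, respectively. Adding \eqref{in:loss} over the subdivision gives $d(0,N)\le-\sigma r+\eta r+6\omega(s_l)$. Since $d(0,N)$ is a limit of values $D_K(x,x_N)$ with $x_N\in K\cap\ball{x}{r}$, the assertion follows.
\end{proof}


\subsection{Conditions for existence and for error bounds}

At large scales every modulus grows linearly, so \eqref{in:scales} can always be met. This gives existence.

\begin{theorem}[Existence]\label{thm:exist}
Let a problem $\SVE$ satisfy the following conditions:
\begin{itemize}
\item[(i)] $\X$ has an equivalent norm with property $(\beta)$;
\item[(ii)] $f$ is $\omega$-equicontinuous on $K$ for some modulus $\omega$;
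\item[(iii)] $f$ is finitely $C$-increasing;
\item[(iv)] $\nu$ is finite at some point of $K$.
\end{itemize}
Then $\Solv$ is nonempty and closed. For every $\sigma\in(0,\sfin)$ there is $R>0$ such that
$$
 \dist{x}{\Solv}\le\max\left\{R,\frac{\nu(x)}{\sigma}\right\},\quad\forall x\in K.
$$
\end{theorem}

\begin{proof}
By Lemma \ref{lem:umbel}, \eqref{in:umbel} holds for some $p$ and $c$. Replacing $\omega$ by $L\omega$, assume $L=1$. Put $\Lambda=\omega(1)$, so that $\omega(t)\le\Lambda t$ for $t\ge1$. Choose $\eta\in(0,1)$ with $\sigma+2\eta<\sfin$, and then integers $1\le l\le m$ with
$$
 6\Lambda2^{-l}\le\eta,\qquad (m-l+1)(\eta/\Lambda)^p>1/c .
$$
Set $R=2^m\Lambda/\eta$ and suppose $R\le r<\dist{x}{\Solv}$. For $k\le m$ one has $s_k\ge\Lambda/\eta\ge1$, whence $\omega^{-1}(\eta s_k)\ge\eta s_k/\Lambda$. So \eqref{in:scales} holds, and also $6\omega(s_l)\le\eta r$. Proposition \ref{pro:key}, applied with $\sigma+2\eta$, gives
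$$
 \inf_{x'\in K\cap\ball{x}{r}}D_K(x,x')\le-\sigma r .
$$
By \eqref{in:nuD}, $\sigma r\le\nu(x)$. This proves the estimate, and (iv) then forces $\Solv\ne\varnothing$. Closedness follows from continuity.
\end{proof}

At small scales \eqref{in:scales} is supplied by the integral condition, and a local modulus is enough.

\begin{theorem}[Error bound]\label{thm:erbo}
Let a problem $\SVE$ satisfy the following conditions:
\begin{itemize}
\item[(i)] $\X$ admits the umbel exponent $p$;
\item[(ii)] $f$ is $\omega$-equicontinuous on a neighbourhood in $K$ of each point of $K$, where $\omega$ satisfies \eqref{eq:Op}.
\end{itemize}
Then
$$
 \sigma_K=\sfin .
$$
In particular, if $f$ is finitely $C$-increasing, then \eqref{in:erbo} holds for every real $\sigma\in(0,\sfin]$, and $\Solv\ne\varnothing$ provided that $\nu$ is finite at some point of $K$.
\end{theorem}

\begin{proof}
Let $0<\sigma<\sigma+2\eta<\sfin$ and $x\in K\setminus\Solv$. Take $r\in(0,\dist{x}{\Solv})$ so small that \eqref{in:equi} holds on $K\cap\ball{x}{r}$. Since $L\omega$ also satisfies \eqref{eq:Op}, assume $L=1$. The numbers $t_k=\omega^{-1}(\eta s_k)$ decrease to $0$, and
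$$
 \int_{t_{k+1}}^{t_k}\frac{t^{p-1}}{\omega(t)^p}\,dt\le\frac{t_k^p}{p(\eta s_{k+1})^p}=\frac{2^p}{p\,\eta^p}\left(\frac{t_k}{s_k}\right)^p .
$$
Therefore $\sum_k(t_k/s_k)^p=+\infty$. Choose $l$ with $6\omega(s_l)<\eta r$, and then $m$ satisfying \eqref{in:scales}. Proposition \ref{pro:key}, applied with $\sigma+2\eta$, provides $x'\in K\cap\ball{x}{r}$ with $D_K(x,x')\le-\sigma r$. Hence $\sigma\le\sigma_K$, which proves $\sfin\le\sigma_K$. The other assertions follow from Lemma \ref{lem:steps}.
\end{proof}

Finite $C$-increase can be verified with one-sided directional derivatives $f'(x,z;u)$ in the first variable. No uniformity of the remainder is needed.

\begin{corollary}\label{cor:diff}
Let $K$ be convex, let $f(\cdot,z)$ be continuous on $K$ for each $z\in K$, and let $\sigma>0$. Assume that for every $x\in K\setminus\Solv$ and every finite $Z\subseteq K$ there is $u\in\Usfer\cap\cone(K-x)$ such that the derivatives below exist and
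\begin{equation}\label{in:dir}
 f'(x,z;u)+\sigma\Uball\subseteq C,\quad\forall z\in Z.
\end{equation}
Then $\sfin\ge\sigma$. Hence condition (iii) of Theorem \ref{thm:exist} holds, and under the conditions of Theorem \ref{thm:erbo} so does \eqref{in:erbo}.
\end{corollary}

\begin{proof}
For small $t>0$ one has $x+tu\in K$ and, as $Z$ is finite, $D_Z(x,x+tu)\le-\sigma t+o(t)$. Thus Lemma \ref{lem:steps}(b) holds with every positive constant smaller than $\sigma$.
\end{proof}


\subsection{Sharpness of the integral condition}

All the counterexamples below are \emph{scalar}, that is, $\Y=\R$ and $C=[0,+\infty)$. Each is built from an unbounded closed convex set $K$, a point $\xi\in K$ and functions $g_n:\X\longrightarrow\R$, by setting
\begin{equation}\label{eq:fromg}
 f(x,z)=(1-\theta)g_n(x)+\theta g_{n+1}(x),
\end{equation}
where $1+\|z-\xi\|=n+\theta$ with $n\in\N$ and $0\le\theta<1$. Then
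$$
 \nu(x)=\max\{0,-\inf_ng_n(x)\},
$$
and a finite set $Z$ involves only finitely many $g_n$. Multiplying $f$ by an interior point of $C$ transfers the examples to any cone with nonempty interior.

In $\ell^p$, fix $\xi$ with positive coordinates and $\|\xi\|\le1/4$, and put
\begin{equation}\label{eq:K}
 K=\{x\in\ell^p:\ x_n\ge\xi_n,\ \forall n\in\N\},\qquad r_n(x)=\Bigl(\sum_{j\ge n}|x_j|^p\Bigr)^{1/p}.
\end{equation}
Each $r_n$ is $1$-Lipschitz, and is positive and of class ${\rm C}^1$ on an open set containing $K$. Although $r_n(x)\to0$ for every $x$, all these tails can be increased together.

\begin{lemma}\label{lem:tails}
Let $w:(0,+\infty)\longrightarrow(0,+\infty)$ be such that $w(s)/s$ is nonincreasing. Let $x\in K$ and suppose that $M^p=p\int_0^{\|x\|}w(s)^p\,ds/s$ is finite. Then there is $u\in\ell^p$ with positive coordinates such that $\|u\|\le M$ and
$$
 {\rm D}r_n(x)u\ge w(r_n(x)),\quad\forall n\in\N.
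$$
\end{lemma}

\begin{proof}
Write $r_n=r_n(x)$, $I_n=(r_{n+1},r_n]$ and $d\mu=ps^{p-1}ds$, so that $\mu(I_n)=x_n^p$. Define
$$
 u_n=x_n^{1-p}\int_{I_n}\frac{w(s)}{s}\,d\mu .
$$
H\"older's inequality gives $u_n^p\le\int_{I_n}(w(s)/s)^p\,d\mu$, hence $\|u\|\le M$. Furthermore,
$$
 {\rm D}r_n(x)u=r_n^{1-p}\sum_{j\ge n}x_j^{p-1}u_j=r_n^{1-p}\int_0^{r_n}\frac{w(s)}{s}\,d\mu\ge w(r_n),
$$
because $w(s)/s\ge w(r_n)/r_n$ on $(0,r_n]$.
\end{proof}

\begin{example}\label{ex:nosol}
Take $p=2$ and $g_n(x)=h(r_n(x))-1$, where $h(s)=\sqrt s+s^2$. The function $w=1/h'$ has $w(s)/s$ decreasing, and $w(s)\le\min\{2\sqrt s,1/(2s)\}$. So Lemma \ref{lem:tails} applies at every $x\in K$ with $M<3$, and gives ${\rm D}g_n(x)u\ge1$ for all $n$. Thus \eqref{in:dir} holds for the direction $u/\|u\|$ with $\sigma=1/3$, even for $Z=K$. Each $f(\cdot,z)$ is of class ${\rm C}^\infty$ near $K$, and $f\ge-1$. Nevertheless $\nu\equiv1$ and $\Solv=\varnothing$.

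This problem meets every hypothesis of \cite[Corollary 3.8]{Uder22} except that differentiability is not uniform in $z$. Its sections are also equi-H\"older on bounded sets, so condition (ii) of Theorem \ref{thm:exist} cannot be made local.
\end{example}

With a global modulus solutions must exist, but the error bound can fail badly.

\begin{proposition}\label{pro:flat}
Let $1<p<\infty$ and let $\omega$ be a modulus for which the integral in \eqref{eq:Op} is finite. There is a scalar problem on the set $K$ of \eqref{eq:K} such that:
\begin{itemize}
\item[(i)] $f$ is $\omega$-equicontinuous on $K$, and each $f(\cdot,z)$ is ${\rm C}^1$ near $K$;
\item[(ii)] for some $\sigma>0$, the assumption of Corollary \ref{cor:diff} holds, even for $Z=K$;
\item[(iii)] $\Solv=\{x\in K:\ \|x\|\ge1\}$ and
$$
 \nu(x)=\exp\bigl(-1/\dist{x}{\Solv}\bigr),\quad\forall x\in K\setminus\Solv .
$$
\end{itemize}
In particular, no linear or H\"older error bound holds near the solution $\xi/\|\xi\|$.
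\end{proposition}

\begin{proof}
The function $\epsilon(t)=t/\omega(t)$ is continuous and nondecreasing on $(0,+\infty)$, with values in $(0,1]$. Put
$$
 w(s)=\frac12\int_1^\infty\lambda^{-3/2}\epsilon(\lambda s)\,d\lambda=\frac{\sqrt s}{2}\int_s^\infty t^{-3/2}\epsilon(t)\,dt .
$$
Then $w$ is continuous and nondecreasing, $w\ge\epsilon$, and $w(s)/\sqrt s$ is nonincreasing. If $I$ denotes the integral in \eqref{eq:Op}, Jensen's inequality gives
\begin{equation}\label{in:wint}
 \int_0^1w(s)^p\frac{ds}{s}\le\frac12\int_1^\infty\lambda^{-3/2}(I+\log\lambda)\,d\lambda<+\infty .
\end{equation}
Let $h(r)=\int_0^rds/w(s)$. Since $w(s)\ge w(r)\sqrt{s/r}$ for $s\le r$, one has $h(r)\le2r/w(r)\le2\omega(r)$. As $h$ is increasing and concave, it follows that $|h(r)-h(r')|\le2\omega(|r-r'|)$.

Let $\vartheta(t)=e^{-1/t}$ for $t>0$ and $\vartheta(t)=0$ otherwise. This function is smooth, nondecreasing and $1$-Lipschitz. Define $f$ by \eqref{eq:fromg} with
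$$
 g_n(x)=h(r_n(x))-\vartheta(1-\|x\|).
$$
Then (i) holds with $L=3$. Since $r_n(x)\to0$, one has $\nu(x)=\vartheta(1-\|x\|)$. If $x\in K$ and $\|x\|<1$, then $x/\|x\|\in K$, so $\dist{x}{\Solv}=1-\|x\|$. This proves (iii).

At such a point $x$, Lemma \ref{lem:tails} and \eqref{in:wint} provide $u\in K-x$ whose norm is bounded independently of $x$ and for which
$$
 {\rm D}g_n(x)u=\frac{{\rm D}r_n(x)u}{w(r_n(x))}+\vartheta'(1-\|x\|)\,{\rm D}r_1(x)u\ge1,\quad\forall n\in\N.
$$
Normalizing $u$ gives (ii).
\end{proof}

\begin{theorem}[Exact threshold]\label{thm:sharp}
Let $\X$ admit the umbel exponent $p$ and contain an isomorphic copy of $\ell^p$. For a modulus $\omega$ the following are equivalent:
\begin{itemize}
\item[(a)] $\omega$ satisfies \eqref{eq:Op};
\item[(b)] $\sigma_K=\sfin$ for every problem $\SVE$ in $\X$ whose bifunction is $\omega$-equicontinuous on $K$;
\item[(c)] every such problem with $\sfin>0$ satisfies \eqref{in:erbo} for some $\sigma>0$.
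\end{itemize}
This applies to $\ell^p$, to infinite-dimensional Hilbert spaces with $p=2$, and to $L^q[0,1]$, $1<q<\infty$, with $p=\max\{q,2\}$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:erbo} shows that (a) implies (b), and Lemma \ref{lem:steps} that (b) implies (c). If (a) fails, carry the problem of Proposition \ref{pro:flat} to the copy of $\ell^p$ and extend $f$ arbitrarily outside $K\times K$. Distances change by bounded factors. Hence $f$ remains $\omega$-equicontinuous and finitely $C$-increasing, and (c) fails. The last assertion follows from Lemma \ref{lem:umbel}, since $L^q[0,1]$ contains copies of both $\ell^q$ and $\ell^2$.
\end{proof}


\subsection{Necessity of property $(\beta)$}

The tree $\T$ branches only at integer times, whereas Definition \ref{def:incr} calls for arbitrarily short steps. Rescaled copies of the map $J$ in \eqref{in:J} will therefore be added together. The next lemma, a stabilization argument in the spirit of \cite{BruSuc74}, prevents the copies from cancelling one another.

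\begin{lemma}\label{lem:ramsey}
Let $J$ be as in Proposition \ref{pro:known}(ii). There are positive integers $m_1<m_2<\cdots$ and $(k_n)_n$ with the following property. Let $v_1,\dots,v_n\in\T$ have length at most $n$ and entries in $\{m_2,m_4,\dots\}$, and let $\lambda_1,\dots,\lambda_n\in[-1,1]$. If $i\ge k_n$ is even, then replacing every occurrence of $m_i$ by $m_{i+1}$ changes $\|\sum_{r=1}^n\lambda_rJ(v_r)\|$ by at most $1/n$.
\end{lemma}

\begin{proof}
Call a \emph{form} any function $G(a_1,\dots,a_q)=\|\sum_r\lambda_rJ(v_r)\|$ on $\N^q$, where the sum is finite, the $\lambda_r$ are rational, and each $v_r$ is a fixed string of the variables $a_1,\dots,a_q$. Each form is bounded, and the forms can be enumerated. Taking limits along a free ultrafilter on $\N$, put
$$
 G_s(a_1,\dots,a_s)=\lim_{a_{s+1}}\cdots\lim_{a_q}G(a_1,\dots,a_q),\qquad 0\le s\le q.
$$
Choose $m_k>m_{k-1}$ inductively so that
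$$
 |G_{s+1}(a_1,\dots,a_s,m_k)-G_s(a_1,\dots,a_s)|\le2^{-k}
$$
for the first $k$ forms, all $s<q$ and all $a_1,\dots,a_s\in\{m_1,\dots,m_{k-1}\}$. These are finitely many conditions, each valid on a member of the ultrafilter.

If $i_1<\dots<i_q$ and $G$ is among the first $i_s$ forms, telescoping gives
$$
 |G(m_{i_1},\dots,m_{i_q})-G_{s-1}(m_{i_1},\dots,m_{i_{s-1}})|\le2^{1-i_s}.
$$
If all the indices are even, they remain increasing when $i_s$ is replaced by $i_s+1$. The replacement therefore changes $G$ by at most $2^{2-i_s}$.

Now fix $n$. Since $\|J(v_r)\|\le n$, rounding the $\lambda_r$ to a suitable finite rational grid changes all the norms in the statement by at most $1/(3n)$. Only finitely many forms then occur, the variables being the distinct entries in increasing order. It suffices to take $k_n$ beyond the positions of these forms and with $2^{2-k_n}\le1/(3n)$.
\end{proof}

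Let $\Gamma$ be the countable set of right-continuous step functions $\gamma:[0,|\gamma|)\longrightarrow\N$ with rational length $|\gamma|\ge0$ and finitely many jumps, all at rational points. Write $\gamma|_t$ for the restriction to $[0,t)$. If $a$ is the length of the longest common initial segment of $\gamma$ and $\gamma'$, put
$$
 d(\gamma,\gamma')=\max\{|\gamma|,|\gamma'|\}-a.
$$

\begin{lemma}\label{lem:tree}
Let $J$ be as in Proposition \ref{pro:known}(ii), and let $\omega$ be a modulus with $\omega(t)/t\to+\infty$ as $t\to0^+$. There are $M\ge1$ and $\Phi:\Gamma\longrightarrow\X$ with $\Phi(\varnothing)=\nullv$ such that:
\begin{itemize}
\item[(i)] $\|\Phi(\gamma)-\Phi(\gamma')\|\le|\gamma|-|\gamma'|$ whenever $\gamma$ extends $\gamma'$;
\item[(ii)] $d(\gamma,\gamma')\le M\omega(\|\Phi(\gamma)-\Phi(\gamma')\|)$ for all $\gamma,\gamma'\in\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
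Put $q=\kappa/32$ and $d_0=+\infty$. Choose $1\ge d_1>d_2>\cdots$ tending to $0$ so that the numbers $\delta_j=\kappa d_j/4$ are rational and
\begin{equation}\label{in:dj}
 \omega(t)\ge q^{-j-1}t,\quad\forall t\in[0,d_j],\ \forall j\in\N.
\end{equation}
To the countably many pairs $(j,\pi)\in\N\times\Gamma$ assign distinct labels $\lab_j(\pi)=m_i$. Here $i$ is taken even and at least $k_n$, for some integer
\begin{equation}\label{in:label}
 n\ge\max\{4j,\ (|\pi|+1)/\delta_j,\ 1/(q^j\delta_j)\}.
\end{equation}
For $k\delta_j\le|\gamma|$ let
$$
 v_{j,k}(\gamma)=\bigl(\lab_j(\gamma|_{\delta_j}),\dots,\lab_j(\gamma|_{k\delta_j})\bigr)\in\T,
$$
with $v_{j,k}(\gamma)=\varnothing$ if $k\le0$. Writing $|\gamma|=(k+\theta)\delta_j$ with $k$ an integer and $0\le\theta<1$, define
$$
 \Phi_j(\gamma)=\delta_j\bigl[(1-\theta)J(v_{j,k-1}(\gamma))+\theta J(v_{j,k}(\gamma))\bigr],\qquad \Phi=\sum_{j\ge1}q^j\Phi_j .
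$$
Along the initial segments of $\gamma$, each $\Phi_j$ follows a polygonal path from $\nullv$ at speed at most $1$. This proves convergence and (i). It also gives
\begin{equation}\label{in:Phij}
 \|\Phi_j(\gamma)-\Phi_j(\gamma')\|\le2d(\gamma,\gamma'),\qquad
 \|\Phi_j(\gamma)-\delta_jJ(v_{j,k}(\gamma))\|\le\delta_j .
\end{equation}

To prove (ii), let $\gamma\ne\gamma'$ with $|\gamma|\ge|\gamma'|$, and write $d=d(\gamma,\gamma')=|\gamma|-a$. Take $j$ with $d_j\le d<d_{j-1}$, so that $\delta_j\le\kappa d/4$. The main point is that
\begin{equation}\label{in:P}
 P=\sum_{l=1}^jq^l\bigl(\Phi_l(\gamma)-\Phi_l(\gamma')\bigr)\quad\hbox{satisfies}\quad\|P\|\ge\frac{\kappa q^jd}{4}.
\end{equation}
Let $k=\lfloor|\gamma|/\delta_j\rfloor$, and let $k'$ be the least integer with $k'\delta_j>a$. Then $k-k'+1\ge d/\delta_j-1\ge3$. The function $\pi=\gamma|_{k'\delta_j}$ is not an initial segment of $\gamma'$. Its label $m_i=\lab_j(\pi)$ occupies position $k'$ of $v_{j,k}(\gamma)$, and it enters $P$ only through $\Phi_j(\gamma)$.

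If $j=1$, the strings associated with $\gamma'$ are at distance at least $k-k'+1$ from $v_{1,k}(\gamma)$. So \eqref{in:J} and \eqref{in:Phij} give $\|P\|\ge q[\kappa(d-\delta_1)-2\delta_1]\ge\kappa qd/4$.

If $j\ge2$, let $\widetilde P$ result from $P$ by replacing $m_i$ with $m_{i+1}$. This moves $v_{j,k}(\gamma)$ by the distance $2(k-k'+1)$ in $\T$. The second inequality in \eqref{in:Phij} remains valid after the replacement, so
$$
 \|P-\widetilde P\|\ge q^j[2\kappa(d-\delta_j)-2\delta_j]\ge\kappa q^jd .
$$
On the other hand $d<1$, whence $|\gamma|\le|\pi|+1$. Thus $P$ is a combination of $4j$ values of $J$, with coefficients in $[-1,1]$, at strings of length at most $(|\pi|+1)/\delta_j$. By \eqref{in:label} and Lemma \ref{lem:ramsey}, $\|\widetilde P\|\le\|P\|+q^j\delta_j$. Hence $2\|P\|\ge q^j(\kappa d-\delta_j)$, which proves \eqref{in:P}.

By \eqref{in:Phij}, the terms with $l>j$ contribute at most $4dq^{j+1}=\kappa q^jd/8$. Therefore $\|\Phi(\gamma)-\Phi(\gamma')\|\ge\kappa q^jd/8$. For $j\ge2$, \eqref{in:dj} gives $\omega(\kappa q^jd/8)\ge\kappa d/8$. For $j=1$ use $\omega(t)\ge t$. In both cases (ii) holds with $M=8/(\kappa q)$.
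\end{proof}

\begin{proposition}\label{pro:nobeta}
Let $\X$ have no equivalent norm with property $(\beta)$, and let $\omega$ be a modulus with $\omega(t)/t\to+\infty$ as $t\to0^+$. There is a scalar problem with $K=\X$ such that $f$ is $\omega$-equicontinuous on $\X$ and finitely $C$-increasing, $\nu(\nullv)=1$, and $\Solv=\varnothing$.
\end{proposition}

\begin{proof}
The bifunction will be given by \eqref{eq:fromg} with $\xi=\nullv$.

Suppose first that $\X$ is not reflexive. By a theorem of James \cite{Jame64}, there are $\sigma>0$, $u_k\in\Uball$ and $x_n^*\in\Uball^*$ such that $\langle x_n^*,u_k\rangle$ equals $\sigma$ for $n\le k$ and $0$ for $n>k$. Let $x^*$ be a weak${}^*$ cluster point of $(x_n^*)_n$, and put $g_n(x)=\langle x_n^*-x^*,x\rangle-1$. These functions are $2$-Lipschitz and $\inf_ng_n\le-1$ everywhere. Since $x^*$ vanishes at $u_k$, the functions $g_1,\dots,g_k$ all increase at rate $\sigma$ along $u_k$. This settles the first case.

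Suppose now that $\X$ is reflexive. Take $\Phi$ and $M$ from Lemma \ref{lem:tree} and put $\Omega=M\omega$. Let $\varphi_n(\gamma)$ be the Lebesgue measure of $\{t:\ \gamma(t)\ge n\}$. Then
$$
 |\varphi_n(\gamma)-\varphi_n(\gamma')|\le d(\gamma,\gamma')\le\Omega(\|\Phi(\gamma)-\Phi(\gamma')\|).
$$
Since $\Omega$ is subadditive, the McShane extension
$$
 \psi_n(x)=\sup_{\gamma\in\Gamma}\bigl[\varphi_n(\gamma)-\Omega(\|x-\Phi(\gamma)\|)\bigr]
$$
is finite, has modulus $\Omega$, and satisfies $\psi_n\circ\Phi=\varphi_n$. With $\delta(x)=\dist{x}{\Phi(\Gamma)}$, define
$$
 g_n(x)=\psi_n(x)-2\Omega(\delta(x))-\delta(x)-1 .
$$
Each $g_n$ has modulus $4\Omega$, and $g_n(\nullv)=-1$. For fixed $\gamma$ one has $\varphi_n(\gamma)=0$ for large $n$. Hence $\inf_n\psi_n(x)\le\Omega(\delta(x))$ and $\inf_ng_n(x)\le-1$ for all $x$, so $\Solv=\varnothing$.

It remains to show that $\sfin\ge1/2$. Given $x\in\X$, $N\in\N$ and a small $r>0$, it suffices to find $x'\in\ball{x}{r}$ with
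\begin{equation}\label{in:gain}
 g_n(x')\ge g_n(x)+r/2,\quad\forall n\le N.
\end{equation}

Let $\delta=\delta(x)>0$ and $r<\delta$. Choose $\gamma$ with $\|x-\Phi(\gamma)\|\le\delta+r/2$, and move from $x$ a distance $r$ towards $\Phi(\gamma)$. The point $x'$ so reached has $\delta(x')\le\delta-r/2$. All points of $\Phi(\Gamma)$ are at distance at least $\delta$ from $x$, so concavity of $\Omega$ gives
$$
 \psi_n(x)-\psi_n(x')\le\Omega(\delta+r)-\Omega(\delta)\le2[\Omega(\delta)-\Omega(\delta-r/2)].
$$
This yields \eqref{in:gain}.

Let $\delta(x)=0$. Fix a rational $\tau\in(r/2,r)$ and choose $\gamma$ with $\|x-\Phi(\gamma)\|\le r-\tau$ and $\Omega(\|x-\Phi(\gamma)\|)\le\tau-r/2$. Extend $\gamma$ by the value $N$ on an interval of length $\tau$, and let $x'$ be the image of this extension under $\Phi$. Then $\|x'-x\|\le r$ and $\delta(x')=0$. For $n\le N$ one has $\psi_n(x')=\varphi_n(\gamma)+\tau\ge\psi_n(x)+r/2$, which is \eqref{in:gain}.
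\end{proof}

\begin{theorem}[Characterization of the spaces]\label{thm:beta}
For a Banach space $\X$ the following are equivalent:
\begin{itemize}
\item[(a)] $\X$ has an equivalent norm with property $(\beta)$;
\item[(b)] every problem $\SVE$ in $\X$ satisfying conditions (ii)--(iv) of Theorem \ref{thm:exist} has a solution;
\item[(c)] for some modulus with $\omega(t)/t\to+\infty$ as $t\to0^+$, one has $\sigma_K=\sfin$ for every problem in $\X$ that is $\omega$-equicontinuous on $K$;
\item[(d)] for some such modulus, every $\omega$-equicontinuous, finitely $C$-increasing scalar problem with $K=\X$ and $\nu(\nullv)<+\infty$ has a solution.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:exist}, (a) implies (b). By Lemma \ref{lem:umbel} and Theorem \ref{thm:erbo}, with $\omega(t)=t\log^{1/p}(e+1/t)$, it also implies (c). Assertion (d) is a special case of (b), and it follows from (c) by Lemma \ref{lem:steps}. Finally, (d) implies (a) by Proposition \ref{pro:nobeta}.
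\end{proof}

\begin{remark}
As in \cite{Uder22}, the condition $f(z,z)=\nullv$ has not been imposed. In Example \ref{ex:nosol} and Proposition \ref{pro:nobeta} it can be arranged if continuity in $z$ is given up. There each $g_n$ is negative somewhere on $K$ and, by Lemma \ref{lem:steps}(c), unbounded above on $K$. Since $K$ is convex and infinite-dimensional, $g_n$ has infinitely many zeros in $K$. Choose distinct points $z_n\in K$ with $g_n(z_n)=0$ and set $n(z_n)=n$. For every other $z\in K$ choose $n(z)$ with $g_{n(z)}(z)\le0$. Then $f(x,z)=g_{n(z)}(x)-g_{n(z)}(z)$ vanishes on the diagonal of $K\times K$ and has the same merit function, modulus and increase properties.
\end{remark}


\section{Conclusions}\label{Sect:4}

When metric $C$-increase is checked on finitely many values of the second variable at a time, solvability and error bounds separate. For equicontinuous bifunctions the former is governed by property $(\beta)$ alone. The latter is governed by \eqref{eq:Op} in Hilbert spaces, $\ell^p$ and $L^q$, and under that condition the finite test recovers the exact bound of metric increase.

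Two matters are not addressed here. For a general space with property $(\beta)$, condition \eqref{eq:Op} is proved sufficient for each umbel exponent $p$, but necessary only when the space contains $\ell^p$. Also, Theorem \ref{thm:beta} makes no assertion about the Lipschitz modulus $\omega(t)=t$ in reflexive spaces having no equivalent norm with property $(\beta)$.


\begin{thebibliography}{99}

\bibitem{BaCaLi94} Ball K., Carlen E.A., and Lieb E.H.:
{\it Sharp uniform convexity and smoothness inequalities for trace norms},
Invent. Math. \textbf{115} (1994), 463--482.

\bibitem{BauGar24} Baudier F.P. and Gartland C.:
{\it Umbel convexity and the geometry of trees},
Adv. Math. \textbf{438} (2024), 109461; arXiv:2103.16011.

\bibitem{BaKaLa10} Baudier F., Kalton N.J., and Lancien G.:
{\it A new metric invariant for Banach spaces},
Studia Math. \textbf{199} (2010), 73--94; arXiv:0912.5113.

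\bibitem{BiHaSc97} Bianchi M., Hadjisavvas N., and Schaible S.:
{\it Vector equilibrium problems with generalized monotone bifunctions},
J. Optim. Theory Appl. \textbf{92} (1997), 527--542.

\bibitem{BruSuc74} Brunel A. and Sucheston L.:
{\it On $B$-convex Banach spaces},
Math. Systems Theory \textbf{7} (1974), 294--299.

\bibitem{DiKuLaRa17} Dilworth S.J., Kutzarova D., Lancien G., and Randrianarivony N.L.:
{\it Equivalent norms with the property $(\beta)$ of Rolewicz},
Rev. R. Acad. Cienc. Exactas F\'is. Nat. Ser. A Mat. \textbf{111} (2017), 101--113; arXiv:1506.07978.

\bibitem{Ekel74} Ekeland I.:
{\it On the variational principle},
J. Math. Anal. Appl. \textbf{47} (1974), 324--353.

\bibitem{Jame64} James R.C.:
{\it Weak compactness and reflexivity},
Israel J. Math. \textbf{2} (1964), 101--119.

\bibitem{LeNaPe09} Lee J.R., Naor A., and Peres Y.:
{\it Trees and Markov convexity},
Geom. Funct. Anal. \textbf{18} (2009), 1609--1659.

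\bibitem{MenNao13} Mendel M. and Naor A.:
{\it Markov convexity and local rigidity of distorted metrics},
J. Eur. Math. Soc. \textbf{15} (2013), 287--337.

\bibitem{MorNgh13} Mordukhovich B.S. and Nghia T.T.A.:
{\it Constraint qualifications and optimality conditions for nonconvex semi-infinite and infinite programs},
Math. Program. \textbf{139} (2013), 271--300; arXiv:1103.3862.

\bibitem{Role87} Rolewicz S.:
{\it On $\Delta$-uniform convexity and drop property},
Studia Math. \textbf{87} (1987), 181--191.

\bibitem{Tess08} Tessera R.:
{\it Quantitative property A, Poincar\'e inequalities, $L^p$-compression and $L^p$-distortion for metric measure spaces},
Geom. Dedicata \textbf{136} (2008), 203--220.

\bibitem{Uder19} Uderzo A.:
{\it On some generalized equations with metrically $C$-increasing mappings: solvability and error bounds with applications to optimization},
Optimization \textbf{68} (2019), 227--253.

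\bibitem{Uder22} Uderzo A.:
{\it Some enhanced existence results for strong vector equilibrium problems},
arXiv:2205.05010 (2022).

\end{thebibliography}

\end{document}
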